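\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\bf The fastest Berry--Esseen rates for bounded linear functionals of homogeneous normalized random measures with independent increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
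\maketitle

\begin{abstract}
Bounded linear functionals of a homogeneous normalized random measure with independent increments (hNRMI) are asymptotically normal as the concentration parameter $a$ grows, provided that the L\'evy measure has a finite second moment. Zhang, Feng and Hu gave the Berry--Esseen bound $O(a^{-1/2})$ under a third moment. Keeping their centering and scaling, we determine how far this rate can be improved. For every positive integer $N$ we construct an hNRMI and a bounded continuous test function whose Kolmogorov error has exact order $a^{-N}$. No single hNRMI beats every power of $a$: this would require a semicircular test function and an exponential L\'evy density, which has finite mass. Both facts follow from explicit conditions for the rate $O(a^{-N})$, which are always necessary and are sufficient under Cram\'er's condition. We also find the best rate that an hNRMI can have throughout a $d$-dimensional space of bounded centered test functions. Every order $a^{-N}$ is attainable if $d\le4$, the best order is $a^{-2}$ if $5\le d\le15$, and it is $a^{-1}$ if $d\ge16$.
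\end{abstract}

\section{Introduction}\label{sec:intro}

Dividing a completely random measure by its total mass is a standard way to build a nonparametric prior \citep{RLP}. When the jump sizes are independent of their locations, the result is a homogeneous normalized random measure with independent increments (hNRMI). The Dirichlet process \citep{Fer}, the normalized inverse Gaussian process and the normalized generalized gamma process are of this type; see \citet{LP} for a survey. An hNRMI $P$ is specified by a L\'evy measure $\rho$ of infinite mass, a base measure $H$ and a concentration parameter $a$.

As $a\to\infty$, the prior concentrates at $H$. Its Gaussian fluctuations were described by \citet{AZ} for the normalized inverse Gaussian process and by \citet{HZ} for several stick-breaking priors. \citet{ZFH} treat all hNRMIs for which $\rho$ has a second moment. Under a third moment, their Theorem 11(i) bounds by $O(a^{-1/2})$ the Kolmogorov distance $\Delta_a(f)$ between the rescaled functional $\int f\,dP$ and its normal limit, for each bounded continuous $f$. Later work in the large parameter regime has dealt with other statistics, such as block counts \citep{CDF} and homozygosity \citep{FP}.

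How much smaller than $a^{-1/2}$ can $\Delta_a(f)$ be? One expects a symmetric $f$ to give $a^{-1}$. One might also expect to stop there, since an integral against the unnormalized measure has a strictly positive fourth cumulant. However, dividing by the random total mass produces further terms, and we show that they can cancel the Edgeworth corrections to any prescribed order. Our results, for bounded $f$ and for $\rho$ with a finite second moment, are as follows.
\begin{itemize}
\item We give conditions for $\Delta_a(f)=O(a^{-N})$ and for $\Delta_a(f)=o(a^{-N})$, for every integer $N\ge1$. They compare the moments of $\rho$ with those of an exponential density, and the moments of $f$ with those of Wigner's semicircle law. They are necessary with no further assumption, and sufficient under Cram\'er's condition (Theorem \ref{thm:iff}).
\item Each exact order $a^{-N}$ occurs for an explicit hNRMI. Yet each hNRMI has a polynomial barrier that no test function can pass (Theorem \ref{thm:best}).
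\item If the rate is to hold throughout a $d$-dimensional space of test functions, then barriers common to all hNRMIs appear. They are $a^{-2}$ from $d=5$ on and $a^{-1}$ from $d=16$ on. Both rates and both thresholds are sharp (Theorem \ref{thm:dim}).
\end{itemize}

Several lines of earlier work are related. For sums of independent identically distributed variables, \citet{Ibr} characterized higher order rates through agreement with the Gaussian moments. Theorem \ref{thm:iff} is a result of that kind, with a different target. Edgeworth expansions for smooth functions of means, including ratios, are classical \citep{BG}; our question is when their coefficients can vanish together. \citet{KS} showed that suitable weights improve the Berry--Esseen rate from $n^{-1/2}$ to $n^{-1}$. Randomly weighted self-normalized sums and L\'evy processes were studied by \citet{HS} and \citet{KM}.

Our main outside ingredient is the explicit law of a random flight in four dimensions \citep{OD,Kol}; see also \citet{LeC} and \citet{LPi}. A Gaussian factor is already visible in the Poisson mixtures of that law in \citet{Paa} and \citet{OD}. We use the law to obtain a normalized random measure with finitely many atoms and an exponentially small normal approximation error. Comparing an arbitrary hNRMI with this one reveals the first nonzero Edgeworth term, however high its order. To our knowledge, the resulting characterization, barriers and thresholds are new.

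Section \ref{sec:setting} fixes the notation and presents the reference model. Section \ref{sec:main} states the main results, Section \ref{sec:illustration} evaluates the leading error in concrete cases, and Section \ref{sec:discussion} lists some remaining questions. The proofs are collected in the supplementary materials, Section \ref{sec:supp}.

\section{Normalized random measures and a reference model}\label{sec:setting}

\subsection{Construction and notation}

Let $\XX$ be a complete separable metric space and $H$ a non-atomic Borel probability measure on it. Let $\rho$ be a measure on $\R^+=(0,\infty)$ with $\int\min(s,1)\rho(ds)<\infty$, and put $\tau_k=\int s^k\rho(ds)$. \emph{We assume throughout that $0<\tau_2<\infty$.} Given a Poisson process $\{(s_l,x_l)\}$ with intensity $a\rho(ds)H(dx)$, set
\[
\tilde\mu_a=\sum_l s_l\delta_{x_l},\qquad P=\frac{\tilde\mu_a}{\tilde\mu_a(\XX)}.
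\]
As in \citet{ZFH}, we call $P$ an hNRMI when $\rho(\R^+)=\infty$. We also need finite $\rho$, and then we put $P=H$ on the event $\{\tilde\mu_a=0\}$.

A \emph{test function} is a bounded measurable $f:\XX\to\R$ whose variance $\sigma_f^2$ under $H$ is positive. Write $\langle H,f\rangle=\int f\,dH$. Let $X$ have the law of $(f-\langle H,f\rangle)/\sigma_f$ under $H$, and let $m_k=\E X^k$. With $\bar a=a\tau_1^2/\tau_2$, define
\begin{equation}\label{eq:Delta}
W_a=\frac{\sqrt{\bar a}\,\langle P-H,f\rangle}{\sigma_f},\qquad
\Delta_a(f)=\sup_{t\in\R}|\PP(W_a\le t)-\Phi(t)|.
\end{equation}
Here $\Phi$ is the standard normal distribution function, and $\phi$ will be its density. The quantity $\Delta_a(f)$ is the one bounded in Theorem 11(i) of \citet{ZFH}. All limits are taken as $a\to\infty$. We write $\asymp$ when a ratio stays between two positive constants for large $a$.

The shape of $\rho$ is described by
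\[
\theta_k=\frac{\tau_k\tau_1^{k-2}}{\tau_2^{k-1}}\in(0,\infty],\qquad k\ge1.
\]
Thus $\theta_1=\theta_2=1$. Our upper bounds use Cram\'er's condition
\begin{equation}\label{eq:C}
\liminf_{v\to\infty}\int_0^\infty(1-\cos vs)\,\rho(ds)>0.\tag{C}
\end{equation}
By the Riemann--Lebesgue lemma, it holds whenever $\rho$ has a nonzero absolutely continuous part. Our lower bounds do not use it.

\subsection{Exponential jumps and semicircular test functions}

Call $\rho$ \emph{exponential} if $\rho(ds)=be^{-cs}ds$ for some $b,c>0$. Call $f$ \emph{semicircular} if $X$ has density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$. The corresponding values of $\theta_k$ and $m_k$ are
\[
\theta_k^*=\frac{k!}{2^{k-1}},\qquad m_{2k}^*=\frac1{k+1}\binom{2k}{k},\qquad m^*_{2k+1}=0.
\]
In particular, $\theta_3^*=3/2$, $\theta_4^*=3$ and $m_4^*=2$.

\begin{proposition}\label{prop:ref}
If $\rho$ is exponential and $f$ is semicircular, then
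\[
\Delta_a(f)\le(1+2\bar a)e^{-2\bar a}\qquad\text{for all }a>0.
\]
\end{proposition}

This is a short consequence of the random flight formula cited in the introduction. An exponential $\rho$ has finite mass, so it does not define an hNRMI. It nevertheless governs the rates that hNRMIs can have.

\section{Main results}\label{sec:main}

\subsection{Exact rates}

In this subsection $\rho$ may have finite or infinite mass. When $\tau_k<\infty$, we measure the departure from the reference model by
\[
\gamma_{k,j}=\theta_km_j-\theta_k^*m_j^*,\qquad 0\le j\le k.
\]
We call $2k-j-2$ the \emph{weight} of the pair $(k,j)$.

\begin{definition}
Let $r\ge1$ be an integer. We say that $(\rho,f)$ is \emph{matched below $r$} if $\tau_{r+1}<\infty$ and $\gamma_{k,j}=0$ for all pairs with $2\le j\le k$ and weight less than $r$.
\end{definition}

Every $(\rho,f)$ is matched below $1$. Let $\He_n=(-1)^n\phi^{(n)}/\phi$ be the Hermite polynomials. When $\tau_{r+2}<\infty$, put
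\begin{equation}\label{eq:q}
q_r(t)=\sum_{\substack{2\le j\le k\\2k-j-2=r}}\frac{\gamma_{k,j}}{j!\,(k-j)!}\,(-t)^{k-j}\He_{k-1}(t).
\end{equation}

\begin{theorem}\label{thm:exact}
Suppose that $(\rho,f)$ is matched below $r$ and that $\tau_{r+2}<\infty$.
\begin{itemize}
\item[(i)] The polynomial $q_r$ vanishes identically if and only if $(\rho,f)$ is matched below $r+1$. If $q_r\not\equiv0$, then $\liminf a^{r/2}\Delta_a(f)>0$.
\item[(ii)] If \eqref{eq:C} holds, then
\[
\sup_{t\in\R}\big|\PP(W_a\le t)-\Phi(t)+\bar a^{-r/2}q_r(t)\phi(t)\big|=o(a^{-r/2}).
\]
In particular, $\bar a^{r/2}\Delta_a(f)\to\sup_t|q_r(t)\phi(t)|$.
\end{itemize}
\end{theorem}

A fast rate also forces the moments of $\rho$ to exist. This leads to a characterization in which no moment beyond $\tau_2$ is assumed.

\begin{theorem}\label{thm:iff}
Let $f$ be a test function and $N\ge1$ an integer.
\begin{itemize}
\item[(i)] If $\Delta_a(f)=O(a^{-N})$, then $\tau_{2N+2}<\infty$ and
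\begin{equation}\label{eq:A}
\begin{gathered}
\theta_k=\theta_k^*\ \text{ and }\ m_k=m_k^*\quad\text{for }1\le k\le2N-1,\\
\theta_{2N}m_{2N}=\theta_{2N}^*m_{2N}^*,\qquad m_{2N+1}=0.
\end{gathered}\tag{$A_N$}
\end{equation}
\item[(ii)] If $\Delta_a(f)=o(a^{-N})$, then $\tau_{2N+2}<\infty$ and
\begin{equation}\label{eq:B}
\begin{gathered}
\theta_k=\theta_k^*\ \text{ and }\ m_k=m_k^*\quad\text{for }1\le k\le2N+1,\\
\theta_{2N+2}m_{2N+2}=\theta_{2N+2}^*m_{2N+2}^*.
\end{gathered}\tag{$B_N$}
\end{equation}
\end{itemize}
Under \eqref{eq:C}, the converses of both statements hold.
\end{theorem}

For instance, under \eqref{eq:C} the rate $O(a^{-2})$ is equivalent to
\begin{equation}\label{eq:two}
\tau_6<\infty,\qquad\theta_3=\tfrac32,\qquad\theta_4m_4=6,\qquad m_3=m_5=0.
\end{equation}
Letting $N$ grow shows that the reference model is unique.

\begin{corollary}\label{cor:rigid}
A test function $f$ satisfies $\Delta_a(f)=O(a^{-N})$ for every $N$ if and only if $\rho$ is exponential and $f$ is semicircular. In particular, this never happens for an hNRMI.
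\end{corollary}

\subsection{The best rate of an hNRMI}

Define the index
\[
p=\inf\{k\ge3:\theta_k\ne\theta_k^*\}.
\]
Let $L_n$ be the Laguerre polynomial of degree $n$, orthogonal for $e^{-s}ds$ and normalized by $L_n(0)=1$.

\begin{theorem}\label{thm:best}
The following statements hold on every $(\XX,H)$.
\begin{itemize}
\item[(i)] (A barrier for each prior) For every hNRMI with $\tau_2<\infty$, the index $p$ is finite, and every test function satisfies
\[
\limsup a^{\lfloor p/2\rfloor}\Delta_a(f)>0.
\]
\item[(ii)] (The best exponent) Assume in addition \eqref{eq:C} and $\tau_{2\lfloor p/2\rfloor+2}<\infty$. Put
\[
\beta=\begin{cases}p/2-1&\text{if $p$ is even and }\theta_p(m_p^*-1)>\theta_p^*m_p^*,\\ \lfloor p/2\rfloor&\text{otherwise.}\end{cases}
\]
Then $\liminf a^\beta\Delta_a(f)>0$ for every test function, and $\Delta_a(f)\asymp a^{-\beta}$ for some test function.
\item[(iii)] (Every integer exponent occurs) Let $N\ge1$ be an integer. For all sufficiently small $\varepsilon>0$,
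\begin{equation}\label{eq:rhoN}
\rho_N(ds)=\Big(1+\varepsilon\,\frac{L_{2N}(s)}{s}\Big)e^{-s}\,ds
\end{equation}
defines an hNRMI for which $\Delta_a(f)\asymp a^{-N}$ for every semicircular $f$. Continuous semicircular test functions exist.
\end{itemize}
\end{theorem}

The density in \eqref{eq:rhoN} is positive and smooth. Near zero it behaves like $\varepsilon/s$, as for a Dirichlet process. The familiar priors, however, have the smallest possible index.

\begin{example}\label{ex:classical}
If $\rho(ds)$ is proportional to $s^{-1-\sigma}e^{-cs}ds$ with $0\le\sigma<1$ and $c>0$, then $\theta_3=(2-\sigma)/(1-\sigma)\ge2$. Hence $p=3$ for the Dirichlet, normalized inverse Gaussian and normalized generalized gamma processes. By Theorem \ref{thm:exact}, they have $\Delta_a(f)\asymp a^{-1/2}$ when $m_3\ne0$, and $\Delta_a(f)\asymp a^{-1}$ when $m_3=0$.
\end{example}

\subsection{Several test functions}

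One often approximates several functionals together with their linear combinations. A \emph{test space} is a finite-dimensional subspace $\cV\subset L^2(H)$ consisting of bounded functions of mean zero. Put
\[
\Delta_a(\cV)=\sup_{f\in\cV\setminus\{0\}}\Delta_a(f).
\]
For a basis $f_1,\dots,f_d$ of $\cV$, this is the normal approximation error of the vector $\sqrt{\bar a}\,(\langle P,f_1\rangle,\dots,\langle P,f_d\rangle)$ over all half-spaces of $\R^d$.

\begin{theorem}\label{thm:dim}
The following statements hold on every $(\XX,H)$.
\begin{itemize}
\item[(i)] (Lower bounds) Take any hNRMI with $\tau_2<\infty$ and any test space $\cV$ of dimension $d$. If $d\ge5$, some $f\in\cV$ satisfies $\limsup a^2\Delta_a(f)>0$. If $d\ge16$, some $f\in\cV$ satisfies $\limsup a\,\Delta_a(f)>0$.
\item[(ii)] (Sharpness) For all positive integers $d$ and $N$, there are an hNRMI with all $\tau_k$ finite and a $d$-dimensional test space $\cV$ of continuous functions such that
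\[
\Delta_a(\cV)\asymp\begin{cases}a^{-N}&\text{if }1\le d\le4,\\ a^{-2}&\text{if }5\le d\le15,\\ a^{-1}&\text{if }d\ge16.\end{cases}
\]
\end{itemize}
\end{theorem}

The thresholds come from the fourth moment. A rate $o(a^{-1})$ on $\cV$ forces all its nonzero members to share one value of $m_4$, and positivity of $\rho$ forces that value to be less than $8/3$. A rate $o(a^{-2})$ forces it to be $2$. On the other hand, a common value is at least $3d/(d+2)$. This equals $2$ at $d=4$ and $8/3$ at $d=16$.

\section{Explicit illustration}\label{sec:illustration}

The first two polynomials in \eqref{eq:q} are
\[
q_1(t)=\frac{\theta_3m_3}{6}\He_2(t),\qquad
q_2(t)=\frac{\theta_4m_4-6}{24}\He_3(t)-\frac{2\theta_3-3}{4}\,t\,\He_2(t).
\]
The second can be checked against a known distribution. Take the Dirichlet process, so that $\tau_k=(k-1)!$, and let $f$ be the indicator of a set $A$ with $H(A)=1/2$. Then $q_2(t)=(t-t^3)/4$. Since $P(A)$ has the Beta$(a/2,a/2)$ law, the density of $W_a$ is proportional to $(1-t^2/a)^{a/2-1}$. For fixed $t$ it equals
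\[
\phi(t)+\frac1a\Big(t^2-\frac{t^4}4-\frac14\Big)\phi(t)+O(a^{-2}).
\]
The coefficient of $1/a$ is $-(q_2\phi)'(t)$, in agreement with Theorem \ref{thm:exact}.

For the prior \eqref{eq:rhoN} and a semicircular $f$, we have $\bar a=a/2$. The moments in \eqref{eq:Lmom} below give
\[
q_{2N}(t)=\frac{\varepsilon}{4^N}\Big\{\frac{2N+1}{4N+4}\,m^*_{2N+2}\He_{2N+1}(t)-m^*_{2N}\,t\,\He_{2N}(t)\Big\}.
\]
Thus $a^N\Delta_a(f)$ converges to the positive constant $2^N\sup_t|q_{2N}(t)\phi(t)|$.

\section{Discussion}\label{sec:discussion}

Among hNRMIs with $\tau_2<\infty$, no polynomial lower bound holds for all priors and bounded test functions, although each prior has one. A common lower bound appears as soon as the approximation must hold on a five-dimensional test space.

Our results concern the scaling in \eqref{eq:Delta}, which uses the asymptotic variance. Scaling by the exact variance removes some constraints, and we do not claim that the barriers or thresholds survive that change. It would be interesting to know whether Corollary \ref{cor:rigid} does. Other natural questions are whether half-spaces can be replaced by convex sets in Theorem \ref{thm:dim}(ii), and what replaces the reference model for non-homogeneous intensities.

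\newpage
\section{Supplementary materials}\label{sec:supp}

\subsection{Normalization}

Replace $\rho$ by $\tau_2/\tau_1^2$ times its image under $s\mapsto s\tau_1/\tau_2$, and replace $a$ by $\bar a$. This preserves the law of $W_a$, the numbers $\theta_k$ and condition \eqref{eq:C}. Except when constructing examples, we therefore assume
\[
\tau_1=\tau_2=1,\qquad\text{so that }\ \tau_k=\theta_k\ \text{ and }\ \bar a=a.
\]
An exponential measure then becomes $\rho^*(ds)=4e^{-2s}ds$. A star marks an object built from $\rho^*$ and the semicircle law.

Let $\{(s_l,X_l)\}$ be a Poisson process with intensity $a\rho(ds)\PP(X\in dx)$, and put
\[
U=\sum_ls_lX_l,\qquad S=\sum_ls_l,\qquad h=a^{-1/2},\qquad R=hU,\qquad V=h^2S.
\]
We may take $W_a=R/V$ on $\{V>0\}$ and $W_a=0$ otherwise. Note that $\E U=0$ and $\E S=\operatorname{Var}S=\operatorname{Var}U=a$. Below, $Z$ is standard normal. The positive constants $c,C$ may depend on $\rho$, $f$ and the order of the expansion, but not on $a$.

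\subsection{Proof of Proposition \ref{prop:ref}}

We use the following result of \citet{OD} and \citet{Kol}; see equation (2) of \citet{LeC} or Proposition 5 of \citet{LPi}. Let $n\ge2$, let $(w_1,\dots,w_n)$ be uniform on the probability simplex, and let $\Theta_1,\dots,\Theta_n$ be uniform on the unit sphere of $\R^4$, with these $n+1$ vectors independent. Then $\sum_lw_l\Theta_l$ has density
\begin{equation}\label{eq:flight}
\pi^{-2}n(n-1)(1-|y|^2)^{n-2},\qquad|y|<1.
\end{equation}

\begin{proof}
Under $\rho^*$, the number $K$ of jumps is Poisson with mean $2a$. Given $K=n\ge1$, the normalized jumps $w_l=s_l/S$ are uniform on the simplex. Twice the first coordinate of $\Theta_l$ has the semicircle law. So $W_a^*$ is distributed as the first coordinate of $2\sqrt a\,Y$, where $Y=\sum_{l\le K}w_l\Theta_l$.

By \eqref{eq:flight}, the measure $\PP(Y\in\cdot\,,K\ge2)$ has density
\[
\sum_{n\ge2}e^{-2a}\frac{(2a)^n}{n!}\,\frac{n(n-1)}{\pi^2}(1-|y|^2)^{n-2}=\frac{4a^2}{\pi^2}e^{-2a|y|^2},\qquad|y|<1.
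\]
This is the $N(0,I_4/(4a))$ density restricted to the unit ball. The law of $Y$ and this normal law thus have a common part of mass $\PP(K\ge2)$. Their values on any Borel set differ by at most $\PP(K\le1)=(1+2a)e^{-2a}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

From now on $a\ge1$. Let $e_n(y)=e^{iy}-\sum_{k=0}^n(iy)^k/k!$. For real $y$ and $n\ge1$,
\begin{equation}\label{eq:en}
|e_n(y)|\le2|y|^n\min(1,|y|),\qquad e_n'=ie_{n-1}.
\end{equation}
When $\tau_n<\infty$, define
\[
\cR_n(\xi,\eta)=h^{-2}\int\E\,e_n\big(sh(\xi X+h\eta)\big)\,\rho(ds),\qquad\Psi=\cR_1.
\]
The exponential formula for Poisson processes gives $\E e^{i\xi R+i\eta(V-1)}=e^{\Psi(\xi,\eta)}$. In particular, $\re\Psi\le0$. Write $\Lambda=|\xi|+|\eta|$ and $\zeta=|\xi|+h|\eta|$. When $\tau_{r+2}<\infty$, put
\[
\pi_r(\xi,\eta)=\sum_{\substack{2\le j\le k\\2k-j-2=r}}\gamma_{k,j}\frac{(i\xi)^j(i\eta)^{k-j}}{j!\,(k-j)!}.
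\]

\begin{lemma}\label{lem:exp}
The following bounds hold for all real $\xi,\eta$.
\begin{itemize}
\item[(a)] If $\tau_3<\infty$, then $|\Psi+\xi^2/2|\le h^2\eta^2/2+Ch\zeta^3$. The same bound holds for $\Psi^*$.
\item[(b)] If $(\rho,f)$ is matched below $r$ and $\tau_{r+2}<\infty$, then
\[
|\Psi-\Psi^*-h^r\pi_r|\le Ch^{r+1}(\Lambda^2+\Lambda^{r+2})+h^r\zeta^{r+2}\omega(h\zeta),
\]
where $\omega$ is bounded and nondecreasing, and $\omega(0+)=0$.
\item[(c)] If $(\rho,f)$ is matched below $r$, then, whether or not $\tau_{r+2}$ is finite,
\[
|\Psi-\Psi^*-\cR_{r+1}(\xi,0)|\le Ch^r(1+\Lambda)^{r+2},\qquad|\cR_{r+1}(\xi,0)|\le Ch^{r-1}|\xi|^{r+1}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $X$ is bounded, $|\xi X+h\eta|\le C\zeta$. Part (a) follows from \eqref{eq:en} and the identity $\Psi=-(\xi^2+h^2\eta^2)/2+\cR_2$.

If $\tau_n<\infty$, the binomial theorem gives
\begin{equation}\label{eq:diff}
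\Psi-\Psi^*=\sum_{k=2}^n\sum_{j=0}^kh^{2k-j-2}\gamma_{k,j}\frac{(i\xi)^j(i\eta)^{k-j}}{j!\,(k-j)!}+\cR_n-\cR_n^*.
\end{equation}
We always have $\gamma_{k,1}=0$ and $\gamma_{k,0}=\gamma_{k,2}$, and the weight of $(k,0)$ exceeds that of $(k,2)$ by two. So if $(\rho,f)$ is matched below $r$, all terms of weight less than $r$ vanish. The terms of weight $r$ with $j\le1$ vanish too.

For (b), take $n=r+2$. The terms of weight $r$ add up to $h^r\pi_r$, and the terms of higher weight give the first part of the bound. By \eqref{eq:en}, the two remainders give the second part, with
\[
\omega(v)=C\int s^{r+2}\min(1,sv)\,(\rho+\rho^*)(ds).
\]

For (c), take $n=r+1$. The double sum and $\cR^*_{r+1}$ are bounded by $Ch^r(1+\Lambda)^{r+2}$. Since $|e_{r+1}'(y)|\le2|y|^r$ and $\tau_{r+1}<\infty$,
\[
|\cR_{r+1}(\xi,\eta)-\cR_{r+1}(\xi,0)|\le Ch^{-2}\int sh^2|\eta|\,(sh\zeta)^r\rho(ds)\le Ch^r\Lambda^{r+1}.
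\]
The last bound in (c) follows from $|e_{r+1}(y)|\le2|y|^{r+1}$.
\end{proof}

To pass from exponents to characteristic functions, write $e^z-e^{z^*}$ as an integral along the segment from $z^*$ to $z$. If $z,z^*,z_0$ have real parts at most $x$, this gives
\begin{equation}\label{eq:expo}
|e^z-e^{z^*}-(z-z^*)e^{z_0}|\le e^x|z-z^*|\max(|z-z_0|,|z^*-z_0|).
\end{equation}

The next lemma handles the random denominator without Cram\'er's condition. Fix a smooth $\chi:\R\to[0,1]$ which is supported in $[-1/2,1/2]$ and equals $1$ on $[-1/4,1/4]$. For a Schwartz function $g$ on $\R$, put
\[
G(u,v)=g\Big(\frac u{1+v}\Big)\chi(v),
\]
with $G=0$ for $|v|\ge1/2$. Then $G$ is a Schwartz function on $\R^2$. Hence $G(u,v)=\iint\widehat G(\xi,\eta)e^{i\xi u+i\eta v}\,d\xi\,d\eta$ for a Schwartz function $\widehat G$ that does not depend on $a$.

\begin{lemma}\label{lem:smooth}
If $n\ge2$ and $\tau_n<\infty$, then
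\[
\Big|\iint\widehat G\,(e^{\Psi}-e^{\Psi^*})\,d\xi\,d\eta\Big|\le\|g'\|_1\Delta_a(f)+O(h^n).
\]
\end{lemma}

\begin{proof}
The integral equals $\E G(R,V-1)-\E G(R^*,V^*-1)$. On $\{|V-1|\le1/4\}$ we have $G(R,V-1)=g(W_a)$. Now $S-a$ is a sum of $\lceil a\rceil$ independent centered variables with uniformly bounded $n$th absolute moments. Rosenthal's inequality gives $\E|S-a|^n=O(a^{n/2})$, so $\PP(|V-1|>1/4)=O(h^n)$. The same applies to $V^*$. The integral is therefore $\E g(W_a)-\E g(W_a^*)+O(h^n)$.

Integration by parts gives $|\E g(W_a)-\E g(Z)|\le\|g'\|_1\Delta_a(f)$. By Proposition \ref{prop:ref}, the corresponding difference for $W_a^*$ is exponentially small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(i)]
Recall that $t\He_n=\He_{n+1}+n\He_{n-1}$. So $t^{k-j}\He_{k-1}$ is a combination of the $\He_n$ with $n\ge j-1$, and the coefficient of $\He_{j-1}$ is positive. Distinct pairs of weight $r$ have distinct values of $j$. The polynomials in \eqref{eq:q} are thus linearly independent, which proves the first assertion.

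By Lemma \ref{lem:exp}(a), (b) and \eqref{eq:expo}, the function $h^{-r}(e^\Psi-e^{\Psi^*})$ converges pointwise to $e^{-\xi^2/2}\pi_r$. Its modulus is at most $h^{-r}|\Psi-\Psi^*|\le C(1+\Lambda)^{r+2}$. Dominated convergence gives
\begin{equation}\label{eq:limit}
h^{-r}\iint\widehat G\,(e^\Psi-e^{\Psi^*})\,d\xi\,d\eta\longrightarrow\sum_{\substack{2\le j\le k\\2k-j-2=r}}\frac{\gamma_{k,j}}{j!\,(k-j)!}\,\E\,\partial_u^j\partial_v^{k-j}G(Z,0).
\end{equation}
For $|v|<1/4$, integrate by parts $j-1$ times and substitute $u=(1+v)t$ to obtain
\[
\E\,\partial_u^jG(Z,v)=(-1)^{j-1}\int g'(t)\,\phi^{(j-1)}((1+v)t)\,dt.
\]
Differentiating $k-j$ times at $v=0$ yields
\[
\E\,\partial_u^j\partial_v^{k-j}G(Z,0)=\int g'(t)(-t)^{k-j}\He_{k-1}(t)\phi(t)\,dt.
\]
So the limit in \eqref{eq:limit} is $\int g'q_r\phi$. If $q_r\not\equiv0$, then $q_r\phi$ is not constant, and we can choose $g$ so that this integral is nonzero. Lemma \ref{lem:smooth} with $n=r+2$ now gives $\liminf h^{-r}\Delta_a(f)>0$.
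\end{proof}

For part (ii) we use two standard inequalities, in which $C$ and $C_0$ are absolute constants and $T>0$ is arbitrary. Let $F_1$ be a distribution function and $F_2$ a function of bounded variation with $F_2(-\infty)=0$ and $F_2(\infty)=1$. Let $\varphi_1,\varphi_2$ be their Fourier--Stieltjes transforms. Then \citep[Chapter V, Theorem 1]{Pet}
\begin{equation}\label{eq:esseen}
\|F_1-F_2\|_\infty\le C\int_{-T}^T\Big|\frac{\varphi_1(\xi)-\varphi_2(\xi)}\xi\Big|\,d\xi+C\sup_{|x-y|\le C_0/T}|F_2(x)-F_2(y)|.
\end{equation}
Also, a random variable $Y$ with characteristic function $\varphi$ satisfies \citep[Chapter III, Lemma 3]{Pet}
\begin{equation}\label{eq:conc}
\sup_x\PP(x\le Y\le x+C_0/T)\le\frac CT\int_{-T}^T|\varphi(\xi)|\,d\xi.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}(ii)]
Take $a$ so large that $\log a\ge1$ and $h(\log a)^2\le1/2$. We first consider $|t|\le\log a$; all estimates are uniform in this range. Put $Y_t=R-t(V-1)$. The events $\{W_a\le t\}$ and $\{Y_t\le t\}$ agree on $\{V>0\}$, and $\PP(V=0)=e^{-a\rho(\R^+)}$ is zero or exponentially small. In this proof, $\Psi$, $\Psi^*$ and $\pi_r$ are evaluated at $(\xi,-t\xi)$. Thus $e^\Psi$ is the characteristic function of $Y_t$.

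\medskip\noindent{\bf Step 1: Decay of the characteristic functions.}
The function $J(v)=\int(1-\cos vs)\rho(ds)$ is even and continuous, and $J(v)\sim v^2/2$ at zero. It has no other zero, because $J(v)=0$ implies $J(nv)=0$ for all integers $n$, contrary to \eqref{eq:C}. Using \eqref{eq:C} again, we get $J(v)\ge c\min(v^2,1)$. Since $\PP(|X|\ge1)>0$ and $h|t|\le1/2$,
\begin{equation}\label{eq:decay}
\re\Psi=-h^{-2}\E J\big(h\xi(X-ht)\big)\le-c\min(\xi^2,h^{-2}).
\end{equation}
The same holds for $\Psi^*$.

\medskip\noindent{\bf Step 2: Comparison with the reference model.}
We have $\zeta\le2|\xi|$ and $\Lambda\le2|\xi|\log a$. Put $\epsilon_a(\xi)=h(\log a)^{r+2}+\omega(2h|\xi|)$. Lemma \ref{lem:exp} gives
\begin{align*}
|\Psi+\xi^2/2|+|\Psi^*+\xi^2/2|&\le Ch(\xi^2+|\xi|^3),\\
|\Psi-\Psi^*-h^r\pi_r|&\le Ch^r(\xi^2+|\xi|^{r+2})\,\epsilon_a(\xi),\\
|\Psi-\Psi^*|&\le Ch^r(\xi^2+|\xi|^{r+2})(\log a)^{r+2}.
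\end{align*}
Let $D_t(\xi)=e^\Psi-e^{\Psi^*}-h^r\pi_re^{-\xi^2/2}$. By \eqref{eq:expo} and \eqref{eq:decay},
\[
|D_t(\xi)|\le Ch^r\xi^2(1+|\xi|)^{r+3}e^{-c\xi^2}\epsilon_a(\xi),\qquad|\xi|\le1/h.
\]
Set $T=h^{-r-1}$. For $1/h\le|\xi|\le T$, the bound \eqref{eq:decay} gives $|D_t(\xi)|\le Ce^{-ca}$. The functions $\epsilon_a$ are uniformly bounded and tend to zero pointwise. Hence
\begin{equation}\label{eq:integral}
\int_{-T}^T|D_t(\xi)/\xi|\,d\xi=o(h^r).
\end{equation}

\medskip\noindent{\bf Step 3: Inversion.}
The function $\pi_re^{-\xi^2/2}$ is the Fourier--Stieltjes transform of
\[
\Gamma_t(y)=-\phi(y)\sum_{\substack{2\le j\le k\\2k-j-2=r}}\frac{\gamma_{k,j}}{j!\,(k-j)!}(-t)^{k-j}\He_{k-1}(y).
\]
Apply \eqref{eq:esseen} with $F_1(y)=\PP(Y_t\le y)$ and $F_2(y)=\PP(Y_t^*\le y)+h^r\Gamma_t(y)$. By \eqref{eq:decay}, we have $\int_{-T}^T|e^{\Psi^*}|\,d\xi\le C$. Moreover, $h^r\|\Gamma_t'\|_\infty\le C$. So \eqref{eq:conc} shows that the last term of \eqref{eq:esseen} is $O(1/T)=o(h^r)$. Together with \eqref{eq:integral}, this gives $\|F_1-F_2\|_\infty=o(h^r)$.

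Now set $y=t$. Since $\Gamma_t(t)=-q_r(t)\phi(t)$, Proposition \ref{prop:ref} gives the asserted expansion for $|t|\le\log a$. Both $\Phi(-\log a)$ and $\sup_{|t|\ge\log a}|q_r(t)\phi(t)|$ decay faster than every power of $h$. The expansion at $t=\pm\log a$ therefore shows that $\PP(|W_a|>\log a)=o(h^r)$. This covers the remaining $t$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:iff} and Corollary \ref{cor:rigid}}

\begin{lemma}\label{lem:unwind}
Let $N\ge1$ and $\tau_{2N+2}<\infty$. Then $(\rho,f)$ is matched below $2N$ if and only if \eqref{eq:A} holds. It is matched below $2N+1$ if and only if \eqref{eq:B} holds.
\end{lemma}

\begin{proof}
Suppose that $(\rho,f)$ is matched below $r$. We show by induction that $\theta_k=\theta_k^*$ and $m_k=m_k^*$ whenever $2\lfloor k/2\rfloor<r$. This is clear for $k\le2$. For $k\ge3$, let $j$ be the even one of $k-1$ and $k-2$. The pair $(k,j)$ has weight $2\lfloor k/2\rfloor$, and $m_j=m_j^*>0$. So $\gamma_{k,j}=0$ gives $\theta_k=\theta_k^*$. Then $\gamma_{k,k}=0$ gives $m_k=m_k^*$. Conversely, these equalities make $\gamma_{k,j}$ vanish for all such $k$ and all $j\le k$.

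For $r=2N$, this covers $k\le2N-1$. The other pairs of weight less than $2N$ are $(2N,2N)$, $(2N,2N-1)$ and $(2N+1,2N+1)$. The second imposes no condition, because $m_{2N-1}=m^*_{2N-1}=0$. The first and third give the second line of \eqref{eq:A}.

For $r=2N+1$, it covers $k\le2N+1$. The only other pair is $(2N+2,2N+2)$, which gives the second line of \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Assume that $\Delta_a(f)=O(a^{-N})$.

\medskip\noindent{\bf Step 1: $\tau_{2N+1}$ is finite.}
Choose $b>0$ with $\PP(X\ge b)>0$. Put $y=\sqrt a\log a$ and $B=(y,\infty)\times[b,\infty)$. The number of points $(s_l,X_l)$ in $B$ is Poisson with mean
\[
\lambda=a\rho((y,\infty))\PP(X\ge b)\le(\log a)^{-2}.
\]
Let $U',S'$ be the sums $U,S$ restricted to points outside $B$. They are independent of the points in $B$, and they equal $U,S$ with probability at least $e^{-\lambda}$. By Chebyshev's inequality, the event $\{|U'|\le2\sqrt a,\ S'\le2a\}$ has probability at least $1/2$ for large $a$. Suppose that it occurs and that $B$ contains exactly one point, with jump $s$. For large $a$,
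\[
W_a\ge\sqrt a\,\frac{bs-2\sqrt a}{s+2a}\ge\sqrt a\,\frac{by-2\sqrt a}{y+2a}>\frac b4\log a.
\]
Consequently,
\[
\tfrac12\lambda e^{-\lambda}\le\Delta_a(f)+1-\Phi\big(\tfrac b4\log a\big)=O(a^{-N}).
\]
Thus $\rho((\sqrt a\log a,\infty))=O(a^{-N-1})$. It follows that $\rho((y,\infty))=O(y^{-2N-3/2})$ as $y\to\infty$, and so $\tau_{2N+1}<\infty$.

\medskip\noindent{\bf Step 2: $(\rho,f)$ is matched below $2N$.}
Suppose that it is matched below some $r<2N$. Step 1 gives $\tau_{r+2}<\infty$, and $a^{r/2}\Delta_a(f)\to0$. By Theorem \ref{thm:exact}(i), it is matched below $r+1$. The claim follows by induction from $r=1$.

\medskip\noindent{\bf Step 3: $\tau_{2N+2}$ is finite.}
Put $r=2N$. Lemma \ref{lem:exp}(a), (c) and \eqref{eq:expo} give
\[
|e^\Psi-e^{\Psi^*}-e^{-\xi^2/2}\cR_{r+1}(\xi,0)|\le Ch^r(1+\Lambda)^{r+5}.
\]
Apply Lemma \ref{lem:smooth} with $n=r+1$ and $g(u)=e^{-u^2/2}$. Since $G(u,0)=g(u)$, we have $\int\widehat G(\xi,\eta)\,d\eta=\phi(\xi)$. We obtain
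\begin{equation}\label{eq:fatou}
h^{-r}\int\phi(\xi)e^{-\xi^2/2}\cR_{r+1}(\xi,0)\,d\xi=O(1).
\end{equation}
The Taylor inequalities for the cosine show that, for all real $x$,
\[
(-1)^{N+1}\re e_{r+1}(x)=(-1)^{N+1}\Big(\cos x-\sum_{k=0}^N\frac{(-1)^kx^{2k}}{(2k)!}\Big)\ge0.
\]
This function is asymptotic to $x^{r+2}/(r+2)!$ at zero. Take real parts in \eqref{eq:fatou}, multiply by $(-1)^{N+1}$ and apply Fatou's lemma in $(\xi,s,X)$. We get
\[
\frac{\tau_{r+2}\,m_{r+2}}{(r+2)!}\int\xi^{r+2}\phi(\xi)e^{-\xi^2/2}\,d\xi<\infty.
\]
As $m_{r+2}>0$, this proves $\tau_{2N+2}<\infty$.

\medskip
Lemma \ref{lem:unwind} now gives (i). If $\Delta_a(f)=o(a^{-N})$, then Theorem \ref{thm:exact}(i) with $r=2N$ shows that $(\rho,f)$ is also matched below $2N+1$. This gives (ii). Both converses follow from Lemma \ref{lem:unwind} and Theorem \ref{thm:exact} with $r=2N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rigid}]
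Sufficiency is Proposition \ref{prop:ref}. Conversely, Theorem \ref{thm:iff} gives $\theta_k=\theta_k^*$ and $m_k=m_k^*$ for all $k$. So $s\rho(ds)$ has the moments of the gamma law $4se^{-2s}ds$, and $X$ has those of the semicircle law. Both laws are determined by their moments.
\end{proof}

\subsection{Proof of Theorem \ref{thm:best}}

The following lemma supplies continuous test functions on any $(\XX,H)$.

\begin{lemma}\label{lem:sphere}
For every $d\ge2$, there is a continuous map from $\XX$ to the unit sphere of $\R^d$ which carries $H$ to the uniform distribution.
\end{lemma}

\begin{proof}
Take a dense sequence $(z_n)$ in $\XX$ and independent uniform variables $u_n$ on $[0,1]$. The random function
\[
\psi(x)=\sum_n2^{-n}u_n\min(1,\operatorname{dist}(x,z_n))
\]
is continuous, and $\PP(\psi(x)=\psi(x'))=0$ whenever $x\ne x'$. Since $H$ is non-atomic, Fubini's theorem gives a realization of $\psi$ whose law under $H$ has no atoms. Composing it with its distribution function gives a continuous map from $\XX$ to $[0,1]$ with uniform law.

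The Hilbert curve maps $[0,1]$ continuously onto $[0,1]^{d-1}$ and preserves Lebesgue measure. Finally, the spherical angles of a uniform point on the sphere are independent, and their quantile functions are continuous on $[0,1]$. Composing these maps proves the lemma.
\end{proof}

For $d=4$, each coordinate of this map is a continuous semicircular test function.

\begin{proof}[Proof of Theorem \ref{thm:best}]
(i) If $p=\infty$, the moment argument for Corollary \ref{cor:rigid} shows that $\rho$ is exponential, which contradicts $\rho(\R^+)=\infty$. Let $N=\lfloor p/2\rfloor$. Since $p\le2N+1$, condition \eqref{eq:B} fails for every $f$. Theorem \ref{thm:iff}(ii) gives the claim.

\medskip
(ii) Keep $N=\lfloor p/2\rfloor$. We show that $(B_\beta)$ fails for every test function and that $(A_\beta)$ holds for some test function.

If $p=2N+1$, then $\beta=N$. We have seen that $(B_N)$ fails, and a semicircular $f$ satisfies $(A_N)$.

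Let $p=2N$, so that $N\ge2$, and put
\[
b=\theta_p^*m_p^*/\theta_p-m_p^*+1.
\]
Suppose first that $b<0$, so that $\beta=N-1$. A semicircular $f$ satisfies $(A_{N-1})$. The monic orthogonal polynomial $u_N$ of degree $N$ for the semicircle law is given by $u_N(2\cos x)=\sin((N+1)x)/\sin x$, and it has norm one. If $(B_{N-1})$ held for some $f$, we would have $m_k=m_k^*$ for $k<p$ and $m_p=\theta_p^*m_p^*/\theta_p$. Then
\[
0\le\E\,u_N(X)^2=1+m_p-m_p^*=b,
\]
a contradiction.

Suppose next that $b\ge0$, so that $\beta=N$ and $(B_N)$ fails. Let $M$ be the symmetric tridiagonal matrix indexed by $0,\dots,N$, with zero diagonal and off-diagonal entries $1,\dots,1,\sqrt b$. Its spectral measure at the index $0$ is a finitely supported probability law with moments $(M^k)_{00}$. These are weighted counts of walks from $0$ to $0$. The odd moments vanish. No such walk of length less than $2N$ reaches $N$, and exactly one of length $2N$ does. So the moments equal $m_k^*$ for $k<p$, and the $p$th moment is $m_p^*-1+b=\theta_p^*m_p^*/\theta_p$. As $H$ is non-atomic, some test function has this law, and it satisfies $(A_N)$.

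In every case, the converse in Theorem \ref{thm:iff}(i) gives an $f$ with $\Delta_a(f)=O(a^{-\beta})$. For an arbitrary $f$, let $r$ be the largest integer not exceeding $2\beta$ such that $(\rho,f)$ is matched below $r$. It is not matched below $r+1$, by maximality or, when $r=2\beta$, by Lemma \ref{lem:unwind}. Theorem \ref{thm:exact}(i) then gives $\liminf a^\beta\Delta_a(f)>0$.

\medskip
(iii) The function $L_{2N}(s)/s$ tends to $+\infty$ at both ends of $(0,\infty)$, so it is bounded below. For small $\varepsilon$, the density in \eqref{eq:rhoN} is therefore positive. It has infinite mass and satisfies \eqref{eq:C}. Rodrigues' formula gives $\int_0^\infty s^nL_m(s)e^{-s}ds=(-1)^m\binom nm n!$. Hence the moments of $\rho_N$ are
\begin{equation}\label{eq:Lmom}
\tau_k=k!+\varepsilon\binom{k-1}{2N}(k-1)!,\qquad k\ge1.
\end{equation}
So $\tau_1=1$, $\tau_2=2$ and $p=2N+1$. A semicircular $f$ satisfies \eqref{eq:A} but not \eqref{eq:B}. Lemma \ref{lem:unwind} and Theorem \ref{thm:exact} give $\Delta_a(f)\asymp a^{-N}$. Lemma \ref{lem:sphere} provides a continuous such $f$.
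\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}

\begin{proof}
(i) Suppose that $\Delta_a(f)=o(a^{-1})$ for every nonzero $f\in\cV$. By Theorem \ref{thm:iff}(ii), we have $\tau_4<\infty$ and $\theta_3=3/2$, and every such $f$ has $m_4=\kappa$, where $\kappa=6/\theta_4$. Let $\mathbf f=(f_1,\dots,f_d)$ be an orthonormal basis of $\cV$. Then
\[
\int(u\cdot\mathbf f)^4\,dH=\kappa|u|^4,\qquad u\in\R^d.
\]
Average over a standard Gaussian vector $u$ and use Jensen's inequality:
\begin{equation}\label{eq:kurt}
\kappa\,d(d+2)=3\int|\mathbf f|^4\,dH\ge3\Big(\int|\mathbf f|^2\,dH\Big)^2=3d^2.
\end{equation}
The Cauchy--Schwarz inequality gives $\tau_3^2<\tau_2\tau_4$. It is strict because $\rho$, having infinite mass, is not concentrated at one point. Hence $\theta_4>9/4$ and $\kappa<8/3$. By \eqref{eq:kurt}, we get $9d<8(d+2)$, that is, $d\le15$.

If $\Delta_a(f)=o(a^{-2})$ for every nonzero $f\in\cV$, then $(B_2)$ gives $\kappa=m_4^*=2$. Now \eqref{eq:kurt} gives $3d\le2(d+2)$, that is, $d\le4$. This proves both lower bounds.

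\medskip
(ii) Apply Lemma \ref{lem:sphere} in dimension $n=\max(d,4)$, and let $\cV$ be spanned by the first $d$ coordinates of the resulting map. By rotation invariance, all nonzero $f\in\cV$ give the same law of $X$. So $\Delta_a(\cV)=\Delta_a(f)$ for any one of them. This law is symmetric, with $m_4=3n/(n+2)$.

If $d\le4$, the law is semicircular, and we use Theorem \ref{thm:best}(iii). If $d\ge16$, we use the Dirichlet process and Example \ref{ex:classical}.

Let $5\le d\le15$. We construct $\rho$ with
\begin{equation}\label{eq:target}
(\tau_1,\tau_2,\tau_3,\tau_4)=\Big(1,\ 1,\ \frac32,\ 2+\frac4d\Big).
\end{equation}
For $0<v<1$, consider the probability law of mean one on the two positive points $1-v$ and $1+1/(2v)$. Its second moment is $3/2$, and its third moment is
\[
\frac52+\frac1{4v}-\frac v2.
\]
This takes every value in $(9/4,\infty)$. Since $d\le15$, we can choose $v$ so that it equals $2+4/d$.

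The map
\[
(w_1,w_2,s_1,s_2)\longmapsto(w_1s_1^k+w_2s_2^k)_{k=0}^3
\]
has Jacobian determinant $\pm w_1w_2(s_1-s_2)^4$, which is nonzero at the weights and atoms of this law. By the inverse function theorem, for small $\varepsilon>0$ there are positive $w_1,w_2,s_1,s_2$ such that $(w_1s_1^k+w_2s_2^k+\varepsilon k!)_{k=0}^3$ equals the right side of \eqref{eq:target}. Then
\[
\rho(ds)=\varepsilon\frac{e^{-s}}s\,ds+\frac{w_1}{s_1}\delta_{s_1}(ds)+\frac{w_2}{s_2}\delta_{s_2}(ds)
\]
has infinite mass and finite moments of all positive orders, and it satisfies \eqref{eq:C} and \eqref{eq:target}. Moreover,
\[
\theta_4m_4=\frac{2(d+2)}d\cdot\frac{3d}{d+2}=6.
\]
So \eqref{eq:two} holds, while $(B_2)$ fails because $m_4\ne2$. Lemma \ref{lem:unwind} and Theorem \ref{thm:exact} with $r=4$ give $\Delta_a(\cV)\asymp a^{-2}$.
\end{proof}

\end{document}
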